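# Optimal Approximate Consistency: The Number of Kernel Evaluations Needed for Kernel Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate kernel selection replaces an expensive selection criterion by a cheap surrogate, and approximate consistency measures how fast their difference vanishes. Existing rates concern particular matrix approximations. In this paper, we determine the best rate over all randomized algorithms that read $Q$ entries of a bounded $l\times l$ kernel matrix. For the two criteria of Ding and Liao with regularization parameter $\mu$, it is $\min\{(\mu Q)^{-1/2},\sqrt l/(\mu Q)\}$. The upper and lower bounds match up to absolute constants for budgets from order $\mu^{-3}\log^6(e/\mu)$ to order $l^2$, with no assumption on the spectrum. For fixed $\mu$, strong approximate consistency is therefore possible exactly when $Q\to\infty$, however slowly. At equal cost, the optimal error is smaller than the worst-case error of Nyström approximation by a factor of order $\sqrt l$. Finally, we determine the cost of selecting a nearly optimal kernel from $n$ candidates.

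## 1 Introduction

A kernel method can only be as good as its kernel. The kernel is usually chosen by computing an error estimate for each candidate and keeping the smallest. With $l$ examples, the usual estimates depend on all $l^2$ entries of each kernel matrix, so choosing the kernel can cost much more than training the final model.

Approximate kernel selection computes the criterion from partial information about the matrix. Ding and Liao [7] introduced *approximate consistency* to describe the resulting error. They assumed an eigengap with exponent $\rho\in(0,1/2)$ and sampled a constant fraction of the columns. Their error bounds are $O(l^{\rho})$ for standard Nyström approximation and $O(l^{\rho-1/2})$ for modified Nyström approximation. Both methods then use order $l^2$ kernel evaluations. This leaves two questions: how many evaluations does consistency require, and what is the smallest error that a given number allows?

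In this paper, we answer both questions for bounded kernels. For fixed regularization, $l$ evaluations already give error $O(l^{-1/2})$. The budget of [7] gives $O(l^{-3/2})$, and error $\eta$ can be reached with $O(\eta^{-2})$ evaluations whatever the value of $l$. We prove matching lower bounds, including the dependence on the regularization parameter.

Section 2 discusses related work and our contributions. Section 3 describes the criteria and the algorithm. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2 Related Work and Contributions

The effect of Nyström approximation on the learned hypothesis has been studied extensively [1,5,22]. Its effect on selection criteria was analyzed in [7,8], and strong approximate consistency was obtained in [9] by adapting the column sampling to the criterion. For bounded kernels, $c$ uniformly sampled columns give spectral error $\tilde O(l/c)$; see [17] and the discussion in [2]. With the perturbation inequality of [7], this gives a criterion error of $\tilde O(1/(\mu c))$ from $lc$ evaluations. This is the best earlier guarantee at that cost that we know of without spectral assumptions. Proposition 1 shows that no choice of columns improves on $1/(\mu c)$.

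Lower bounds on kernel evaluations are known for producing a predictor or a coefficient vector [3,11]. Our hard instances are also random block matrices, but those bounds do not apply to estimating one number. Hayashi and Yoshida [13] estimate the minimum of a quadratic function from a principal submatrix whose size does not depend on the dimension. A submatrix with $Q$ entries sees only $\sqrt Q$ examples, so its sampling error is typically of order $Q^{-1/4}$. The closest work in spirit is that of Heinrich and Mathé [14]. They obtain optimal rates for functionals of smooth integral equations by combining a deterministic approximation with Monte Carlo sampling of the remainder. We use the same principle, with positive semidefiniteness in place of smoothness.

Our contributions are the optimal rate for both criteria, including budgets far below $l$, and the optimal cost of selection. The main obstacle is that the fitted function can be as large as $\mu^{-1/2}$ on a few examples, which uniform sampling finds too slowly. We locate them with a nested family of short kernel expansions whose total cost incurs no logarithmic factor (Lemma 3).

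We borrow several standard tools: the residual decrease under random pivoting (see [4]), subsampled Newton iteration [20], adjoint error correction [19], sample compression [12], two-phase sampling [18], trace estimation with a low-rank control variate [16], and arguments from best-arm identification [10,15].

## 3 Approximate Kernel Selection

In this section, we recall the two criteria and then describe how we evaluate them.

Let $[l]=\{1,\dots,l\}$, and let $\mathbf K=[\kappa(\mathbf x_i,\mathbf x_j)]_{i,j\in[l]}$ be positive semidefinite. Throughout, we assume
$$K_{ii}\le1,\qquad |y_i|\le M,\qquad 0\le\sigma\le M,\qquad 0<\mu\le1 .$$
The first condition takes the place of the eigengap assumption of [7] and holds for the Gaussian kernels used there. With $\mathbf T=\mu l(\mathbf K+\mu l\mathbf I)^{-1}$, the criteria of [7] are
$$\mathcal C_1(\mathbf K)=\frac1l\mathbf y^T\mathbf T\mathbf y,\qquad 
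\mathcal C_2(\mathbf K)=\frac1l\mathbf y^T\mathbf T^2\mathbf y+\frac{\sigma^2}{l}\operatorname{trace}\big((\mathbf I-\mathbf T)^2\big).\tag{1}$$
The first is the minimal regularized empirical error. The second is the in-sample prediction error when $\mathbf y$ is the noiseless output and $\sigma^2$ is the noise variance. We write $\mathcal C$ for either one.

An algorithm knows $\mathbf y,M,\sigma,\mu$ and learns about $\mathbf K$ only by reading entries, possibly at random and adaptively. Each entry read is one *evaluation*, and we count only evaluations.

Write $K_{ij}=\langle\phi_i,\phi_j\rangle$, where the $\phi_i$ span a Euclidean space $\mathcal H$. For $g\in\mathcal H$, put $g(i)=\langle g,\phi_i\rangle$. Let $P$ denote the average over $i\in[l]$, and define
$$\Sigma=P(\phi\phi^T),\qquad H=\Sigma+\mu I,\qquad \|g\|_\mu^2=\langle g,Hg\rangle=Pg^2+\mu\|g\|^2 .$$
The functional $\mathcal R(g)=P(y-g)^2+\mu\|g\|^2$ is minimized at $w^*=H^{-1}P(y\phi)$, whose residual vector is $\mathbf T\mathbf y$. Hence $q_p(\mathbf y)=\mathbf y^T\mathbf T^p\mathbf y/l$ satisfies $q_1=\mathcal R(w^*)$ and $q_2=P(y-w^*)^2$.

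Let $h^*=\mu H^{-1}w^*$. For $w,h\in\mathcal H$ and $e=w-w^*$, expanding the squares and using $P((y-w^*)\phi)=\mu w^*$ gives
$$\mathcal R(w)=q_1+\|e\|_\mu^2,\tag{2}$$
$$P(y-w)^2+\tfrac12\big(\mathcal R(w+h)-\mathcal R(w-h)\big)=q_2+Pe^2+2\langle h-h^*,He\rangle .\tag{3}$$
The errors on the right are of second order. Rough approximations of $w^*$ and $h^*$ therefore suffice, provided that the left sides are estimated accurately.

> **Algorithm 1.** Budgeted Evaluation of a Criterion
>
> **Input:** $\mathbf y,M,\sigma,\mu$, a budget $Q$, and access to the entries of $\mathbf K$.
>
> 1. Compute sparse kernel expansions $w\approx w^*$ and $h\approx h^*$ (Lemma 2).
> 2. For $g\in\{w,w+h,w-h\}$, estimate $P(y-g)^2$ and $\mu\|g\|^2$ (Lemma 3).
> 3. Estimate $q_1$ and $q_2$ by the left sides of (2) and (3).
> 4. For $\mathcal C_2$, add an estimate of the trace term (Appendix A).
>
> **Output:** an estimate $\hat{\mathcal C}$ of $\mathcal C(\mathbf K)$.

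## 4 Optimal Approximate Consistency

In this section, we first determine the rate of Nyström approximation, then the optimal rate, and finally the cost of selection. The symbols $C_0$ and $c_0$ denote large and small positive absolute constants, which may differ between statements. We adapt the definition of [7] to a budget.

**Definition 1.** An algorithm with output $\tilde{\mathbf K}$ has *strong approximate consistency with budget $Q(l)$* if it makes at most $Q(l)$ evaluations and $\sup_{\mathbf K,\mathbf y}\mathbb E|\mathcal C(\mathbf K)-\mathcal C(\tilde{\mathbf K})|\to0$ as $l\to\infty$.

### 4.1 Approximate Consistency of Nyström Approximation

Let $\mathbf C$ consist of $c$ columns of $\mathbf K$, and let $\mathbf D$ be the corresponding principal submatrix. The standard Nyström matrix is $\mathbf C\mathbf D^\dagger\mathbf C^T$, possibly with $\mathbf D$ truncated to lower rank. The modified one is $\mathbf C\mathbf C^\dagger\mathbf K(\mathbf C\mathbf C^\dagger)^T$. The following baseline is proved in Appendix A.

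**Proposition 1.** *The untruncated standard Nyström matrix $\mathbf N$ from $c$ independent uniform columns satisfies*
$$\mathbb E|\mathcal C_1(\mathbf K)-\mathcal C_1(\mathbf N)|\le 4M^2/(\mu c).$$
*If $2c$ divides $l$, there is an input on which every standard or modified Nyström matrix from $c$ columns has error at least $M^2/(2+4\mu c)$ in $\mathcal C_1$.*

So uniform sampling is strongly consistent whenever $c\to\infty$. With $Q=lc\ge l/\mu$ evaluations, its worst-case error has order $M^2l/(\mu Q)$, and no other sampling rule does better.

### 4.2 The Optimal Rate

Define
$$\varepsilon_Q=\min\Big\{\frac1{\sqrt{\mu Q}},\ \frac{\sqrt l}{\mu Q}\Big\}.\tag{4}$$
The two terms are equal at $Q=l/\mu$. The following is our main theorem, proved in Appendix A.

**Theorem 1.** *Let $\mathcal C\in\{\mathcal C_1,\mathcal C_2\}$ and $Q\ge C_0\mu^{-3}\log^6(e/\mu)$. For every input, Algorithm 1 makes at most $Q$ evaluations and, with probability at least $0.9$,*
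$$|\mathcal C(\mathbf K)-\hat{\mathcal C}|\le C_0M^2\varepsilon_Q .$$
*Without further evaluations, one can obtain a positive semidefinite $\tilde{\mathbf K}$ that agrees with all entries read and satisfies $|\mathcal C(\mathbf K)-\mathcal C(\tilde{\mathbf K})|\le2|\mathcal C(\mathbf K)-\hat{\mathcal C}|$.*

The median of $O(\log(1/\delta))$ runs raises the probability to $1-\delta$. Selection needs only the number $\hat{\mathcal C}$; the matrix serves to place the result in the framework of [7].

The next theorem, proved in Appendix B, shows that the rate is optimal.

**Theorem 2.** *Let $\mathcal C\in\{\mathcal C_1,\mathcal C_2\}$, $l\ge C_0/\mu$ and $1/\mu\le Q\le c_0l^2$. For every algorithm that makes at most $Q$ evaluations and outputs a number $\hat{\mathcal C}$, there is an input on which*
$$|\mathcal C(\mathbf K)-\hat{\mathcal C}|\ge c_0M^2\varepsilon_Q$$
*with probability at least $0.4$. The matrix $\mathbf K$ can be taken to be a positive definite Gaussian kernel matrix.*

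**Corollary 1.** *Fix $\mu$. For all sufficiently large $Q\le c_0l^2$, the smallest worst-case value of $\mathbb E|\mathcal C(\mathbf K)-\mathcal C(\tilde{\mathbf K})|$ has order $M^2\varepsilon_Q$. Strong approximate consistency with budget $Q(l)$ is possible if and only if $Q(l)\to\infty$.*

The table compares the bounds for $\mathcal C_1$ with $\mu$ and $M$ fixed.

| Method | Evaluations | Error bound |
|---|---|---|
| Standard Nyström, eigengap [7] | order $l^2$ | $l^{\rho}$ |
| Modified Nyström, eigengap [7] | order $l^2$ | $l^{\rho-1/2}$ |
| Nyström, best possible (Proposition 1) | $lc$ | $1/c$ |
| Algorithm 1 | $Q\le l$ | $Q^{-1/2}$ |
| Algorithm 1 | $lc$ | $1/(c\sqrt l)$ |
| Algorithm 1 | order $l^2$ | $l^{-3/2}$ |

### 4.3 The Cost of Kernel Selection

Selecting a kernel could be easier than estimating every criterion. The following theorem, proved in Appendix B, shows that in the worst case it is not. Here an evaluation is one entry of one candidate matrix.

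**Theorem 3.** *Let $\mathcal C\in\{\mathcal C_1,\mathcal C_2\}$, $n\ge2$ and $\eta>0$, and suppose that*
$$Q(\eta):=\min\Big\{\frac1{\mu\eta^2},\ \frac{\sqrt l}{\mu\eta},\ l^2\Big\}\ge C_0\mu^{-3}\log^6(e/\mu).$$
*Then $\Theta(nQ(\eta))$ evaluations are necessary and sufficient to select, with probability $0.9$, one of $n$ kernels whose criterion is within $\eta M^2$ of the smallest. The implied constants are absolute.*

## 5 Conclusion

We determined the optimal rate of approximate consistency for two criteria and the optimal cost of selecting a kernel with them. For fixed $\mu$, the rate is settled from constant budgets to quadratic ones. The sharp dependence on $\mu$ remains open for budgets below $\mu^{-3}\log^6(e/\mu)$. The lower bounds concern access through entries, so they do not cover methods that exploit the geometry of the inputs, such as multilevel circulant approximation. Optimizing the constants and the arithmetic cost, and testing the algorithm empirically, are left for future work.

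## Appendix A: Proof of Proposition 1 and Theorem 1

By scaling, let $M=1$. We write $\lesssim$ for inequality up to an absolute constant. For an expansion $g=\sum_ja_j\phi_j$, let $|g|_1=\sum_j|a_j|$, and let $|g|_0$ be the number of nonzero coefficients.

Draw $j_1,j_2,\dots$ independently from a distribution $\pi$ on $[l]$, and let $\Pi_t$ project onto the span of $\phi_{j_1},\dots,\phi_{j_t}$. For $v\in\mathcal H$, put $v_t=(I-\Pi_t)v$. With $j=j_{t+1}$, we have
$$\|v_{t+1}\|^2\le\|v_t-v_t(j)\phi_j\|^2\le\|v_t\|^2-v_t(j)^2 .$$
Therefore
$$\mathbb E\sum_j\pi_jv_t(j)^2\le\mathbb E\|v_t\|^2-\mathbb E\|v_{t+1}\|^2 .\tag{5}$$
Let $\tau$ be independent and uniform on $\{0,\dots,m-1\}$. Summing (5) with $v=\phi_i$ gives, for every $i$,
$$\mathbb E\sum_j\pi_j\langle(I-\Pi_\tau)\phi_i,\phi_j\rangle^2\le1/m .\tag{6}$$

*Proof (Proposition 1).* Take $\pi$ uniform, $v=w^*$ and $\alpha_t=\mathbb E\|v_t\|^2$. Since $\mathcal R(w^*)\le1$, we have $\alpha_0\le1/\mu$ and
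$$\mu\|v_t\|^2=\mu\langle w^*,v_t\rangle=P((y-w^*)v_t)\le(Pv_t^2)^{1/2}.$$
By (5) and Jensen's inequality, $\alpha_{t+1}\le\alpha_t-\mu^2\alpha_t^2$, so $\alpha_t\le1/(\mu^2t)$. Also by (5), some integer $t\in[c/2,c]$ has $\mathbb EPv_t^2\le2/(\mu c)$.

The matrix $\mathbf N$ is the Gram matrix of the $\Pi_c\phi_i$, so $\mathcal C_1(\mathbf N)$ is the minimum of $\mathcal R$ on the range of $\Pi_c$. By (2), $0\le\mathcal C_1(\mathbf N)-\mathcal C_1(\mathbf K)\le\|v_t\|_\mu^2$, and the last quantity has expectation at most $4/(\mu c)$.

For the lower bound, let $\mathbf y=\mathbf 1$, and let $\mathbf K$ consist of $2c$ equal all-ones diagonal blocks. Let $\mathbf K'$ keep only the blocks met by the chosen columns. Each of the Nyström matrices lies between $0$ and $\mathbf K'$ in the semidefinite order. At least $c$ blocks are missing, so $\mathcal C_1(\mathbf K')-\mathcal C_1(\mathbf K)\ge\frac12(1+2\mu c)^{-1}$. ∎

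We now prove three lemmas. The first evaluates an expansion with standard deviation inversely proportional to the cost.

**Lemma 1.** *For an expansion $g$ and an integer $m\ge1$, there is a sampler with the following properties. Its random setup costs at most $m|g|_0$ evaluations. A request $i\in[l]$ costs at most $2m$ evaluations and returns a number $z_i$. Given the setup, the answers to all requests, including repeated ones, are independent, and $z_i$ has mean $g(i)$. Averaged over the setup, $\mathbb E(z_i-g(i))^2\le|g|_1^2/m^2$.*

*Proof.* We may assume $|g|_1>0$. Take $\pi_j=|a_j|/|g|_1$ and $\Pi=\Pi_\tau$. The setup reads the entries between $j_1,\dots,j_\tau$ and the support of the expansion. On request $i$, draw fresh $j'_1,\dots,j'_m$ from $\pi$ and return
$$z_i=\langle\phi_i,\Pi g\rangle+\frac{|g|_1}m\sum_{t=1}^m\operatorname{sign}(a_{j'_t})\,\langle(I-\Pi)\phi_i,\phi_{j'_t}\rangle .$$
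The only new entries needed are $K_{ij_t}$ for $t\le\tau$ and $K_{ij'_t}$ for $t\le m$. The conditional mean is $g(i)$, and (6) bounds the variance. ∎

For Theorem 1, it suffices to use $O(Q)$ evaluations, since we can divide $Q$ by a constant and stop any run that exceeds the budget. We may assume $Q<l^2$, since otherwise we read the whole matrix.

Put $\Lambda=\log Q\cdot\log(e/\mu)$. The hypothesis on $Q$ implies
$$\mu^3Q\ge C'\max\{\Lambda^3,\log^4Q\},\tag{7}$$
where $C'$ is as large as we wish if $C_0$ is large. *With good probability* means that the failure probability can be made smaller than any prescribed constant by enlarging the implied constants and $C_0$. We use only a bounded number of such events.

Call an expansion $g$ *short* if
$$\|g\|_\mu\lesssim1,\qquad|g|_1\lesssim1/\mu,\qquad|g|_0\lesssim\min\{l,\mu Q/\Lambda\}.$$

**Lemma 2.** *Let $|y_i|\le1$, let $v$ be short, and put $x^*=H^{-1}(P(y\phi)+\mu v)$. With good probability, $O(Q)$ evaluations yield a short $x$ with $\|x-x^*\|_\mu^2\lesssim\varepsilon_Q$.*

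*Proof.* We use Theorem 3.1 of [21]. It states that if $\psi_1,\dots,\psi_d$ are independent copies of a random vector with $\|\psi\|\le L$ and $\|\mathbb E\psi\psi^T\|_2\le1$, then
$$\mathbb E\Big\|\frac1d\sum_t\psi_t\psi_t^T-\mathbb E\psi\psi^T\Big\|_2\le CL\sqrt{\frac{\log d}{d}}$$
whenever the right side is below $1$. Here $C$ is an absolute constant.

Let $S$ consist of $m_0$ independent uniform indices, where $m_0$ is a large constant multiple of $\mu^{-1}\log(e/\mu)$. Write $P_S$ for the average over $S$, and put $\Sigma_S=P_S(\phi\phi^T)$ and $H_S=\Sigma_S+\mu I$. Taking $\psi=H^{-1/2}\phi_i$ and $L=\mu^{-1/2}$, we get with good probability
$$\tfrac34H\preceq H_S\preceq\tfrac54H .\tag{8}$$
Fix such an $S$ and set
$$J=\lceil\log Q\rceil,\qquad u_0=\lceil Q/(Jm_0)\rceil,\qquad u=\min\{l,u_0\},\qquad m=\lceil u_0m_0/u\rceil .$$
Then $u_0\asymp\mu Q/\Lambda$ and $m\ge m_0$. By (7) and $l>\sqrt Q$, we have $u_0\ge m_0$, and $\mu u$ is as large as we wish.

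*The iteration.* Start from $x_0=0$. At step $k$, let $U$ consist of $u$ fresh uniform indices if $u<l$, and let $U=[l]$ otherwise. Obtain $z_i$ for $i\in U$ from a fresh sampler for $x_k$ with parameter $m$. Put
$$x_{k+1}=H_S^{-1}\big(\Sigma_Sx_k+P_U((y-z)\phi)+\mu v\big).$$
We store $x_{k+1}$ through the equivalent identity
$$\mu x_{k+1}=\Sigma_S(x_k-x_{k+1})+P_U((y-z)\phi)+\mu v .\tag{9}$$
Thus $|x_{k+1}|_0\le\min\{l,m_0+u+|v|_0\}\lesssim u$. The values of $x_k$ and $x_{k+1}$ on $S$ are determined by the entries between $S$ and the indices occurring in these expansions. A step therefore costs $O(um+m_0^2)=O(Q/J)$ evaluations. We return $x=x_J$.

*The error.* Let $e_k=x_k-x^*$ and $\xi_k=P_U((y-z)\phi)-P((y-x_k)\phi)$. Then
$$H_Se_{k+1}=(\Sigma_S-\Sigma)e_k+\xi_k .$$
Let $\theta=1$ if $u<l$, and $\theta=0$ otherwise. Given the past, Lemma 1 shows that $\xi_k$ has mean zero and
$$\mathbb E\|\xi_k\|^2\le\frac1u\Big(\theta P(y-x_k)^2+\frac{|x_k|_1^2}{m^2}\Big).$$
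Also $\|x^*\|_\mu\le1+\|v\|_\mu\lesssim1$, so $P(y-x_k)^2\lesssim1+\|e_k\|_\mu^2$.

Write $E_k=\mathbb E\|e_k\|_\mu^2$ and $B_k=\mu^2\mathbb E|x_k|_1^2$. By (8), the map $H_S^{-1}(\Sigma_S-\Sigma)$ has norm at most $1/3$ for $\|\cdot\|_\mu$, and $\|H_S^{-1}\xi\|_\mu^2\le2\|\xi\|^2/\mu$. Hence
$$E_{k+1}\le\frac{E_k}9+\frac C{\mu u}\Big(\theta(1+E_k)+\frac{B_k}{(\mu m)^2}\Big).\tag{10}$$
By (9), $\mu|x_{k+1}|_1\le P_S|x_k-x_{k+1}|+P_U|y-z|+\mu|v|_1$. Squaring and using (8) gives
$$B_{k+1}\le C(1+E_k+E_{k+1})+3B_k/(\mu m)^2 .\tag{11}$$
We have $E_0\lesssim1$, $B_0=0$ and $(\mu m)^2\ge6$, and $\mu u$ is large. Induction with (10) and (11) gives $E_k,B_k\lesssim1$ for all $k$. Then (10) yields
$$E_J\lesssim9^{-J}+\frac{\theta+(\mu m)^{-2}}{\mu u}.$$

The first term is at most $1/Q\le\varepsilon_Q$. If $u<l$, the second is $O(\Lambda/(\mu^2Q))$, while $l>u_0$ gives $\varepsilon_Q\gtrsim(\mu Q\Lambda)^{-1/2}$. If $u=l$, the second is at most $lJ^2/(\mu^3Q^2)$, while $l\lesssim\mu Q/\Lambda$ and $\varepsilon_Q\asymp\sqrt l/(\mu Q)$. In both cases its ratio to $\varepsilon_Q$ is $O\big((\Lambda^3/(\mu^3Q))^{1/2}\big)$, which is bounded by (7). Markov's inequality finishes the proof. ∎

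**Lemma 3.** *Let $g$ be short and $|y_i|\le1$. With good probability, $O(Q)$ evaluations suffice to estimate both $\mu\|g\|^2$ and $P(y-g)^2$ with error $O(\varepsilon_Q)$.*

*Proof.* We may assume $s:=|g|_0\ge1$. We have $\mu\|g\|^2=\mu\sum_ja_jg(j)$. Use one sampler with $m=\lceil Q/s\rceil$, and replace each $g(j)$ by the mean of $\lceil s|a_j|/|g|_1\rceil$ answers. This takes at most $2s$ requests and $O(Q)$ evaluations. The estimate is unbiased, with variance at most
$$\frac{\mu^2|g|_1^4}{sm^2}\lesssim\frac s{(\mu Q)^2}\lesssim\varepsilon_Q^2 .$$

We turn to $P(y-g)^2$. If $Q\ge l/\mu$, take two independent samplers with $m=\lceil Q/l\rceil$ and return $P((y-z)(y-z'))$. This is unbiased. With $V=|g|_1^2/m^2\lesssim1$, its variance is at most
$$\big(2VP(y-g)^2+V^2\big)/l\lesssim l/(\mu Q)^2=\varepsilon_Q^2 .$$

Suppose now that $Q<l/\mu$, so that $\varepsilon_Q=(\mu Q)^{-1/2}$. Fix an integer $k_*\ge2$ with $\|g\|\le2^{k_*}\lesssim\mu^{-1/2}$.

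*Step 1: a coarse version of $g$.* Take $O(\log Q)$ independent samplers with $m=\lceil4|g|_1\rceil$. Let $g^\circ(i)$ be the median of one answer from each, computed only when needed. The setups cost $O(s\mu^{-1}\log Q)=O(Q)$, and each value costs $O(\mu^{-1}\log Q)$.

By the inequalities of Chebyshev and Hoeffding, each $i$ lies in $Z=\{i:|g^\circ(i)-g(i)|>1\}$ with probability at most $Q^{-3}$. So $P(Z)\le Q^{-2}$ with good probability, and we fix such a $g^\circ$. Draw a pilot sample of $n_0=\lceil\mu Q/\log Q\rceil$ independent uniform indices and compute $g^\circ$ on it. This costs $O(Q)$, and with good probability the pilot avoids $Z$.

*Step 2: nested approximations.* Start from $f_0=0$. Let $d_t$ be the maximum of $|g^\circ-f_t|$ on the pilot, attained at $i_t$. While $d_t>4$, put
$$f_{t+1}=f_t+\big(g^\circ(i_t)-f_t(i_t)\big)\phi_{i_t}.$$
As in the analysis of the perceptron,
$$\|g-f_{t+1}\|^2\le\|g-f_t\|^2-d_t^2+2d_t\le\|g-f_t\|^2-d_t^2/2 .$$
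For $2\le k\le k_*$, let $t_k$ be the first $t$ with $d_t\le2^k$. Then $t_2\ge t_3\ge\cdots$, and
$$\sum_k4^kt_k\le\sum_{t<t_2}\ \sum_{k:\,2^k<d_t}4^k\le\frac43\sum_{t<t_2}d_t^2\le\frac83\|g\|^2\lesssim\frac1\mu .\tag{12}$$
This step costs $n_0t_2=O(Q)$ evaluations. By (7), $t_2$ and $k_*$ are at most $n_0/2$.

*Step 3: accuracy outside the pilot.* The set $D_k=\{i:|g^\circ(i)-f_{t_k}(i)|>2^k\}$ contains no pilot point. Fix $k$, a length $t\le n_0/2$, and one of the $n_0^t$ sequences of pilot positions. Applying the update rule along that sequence defines a candidate for $D_k$ that is independent of the other pilot points, of which there are at least $n_0/2$. The probability that the candidate has mass above $2(t+3)\log n_0/n_0$ and contains none of them is at most $n_0^{-t-3}$.

A union bound shows that, with probability at least $1-1/n_0$, we have $P(D_k)\le2(t_k+3)\log n_0/n_0$ for all $k$. Define
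$$b=\sum_{k=2}^{k_*}4^k\mathbf 1_{D_k}+4^{k_*}\mathbf 1_Z .$$
By (12) and (7),
$$Pb\lesssim\frac{\log^2Q}{\mu^2Q}\lesssim\varepsilon_Q .\tag{13}$$
We now fix the pilot as well.

*Step 4: strata.* Let $k(i)$ be the largest $k\in\{2,\dots,k_*\}$ with $|f_{t_k}(i)|\ge2^{k+1}$, and let $k(i)=1$ if there is none. The expansions are nested, so deciding whether $k(i)=k$ costs at most $t_{\max\{k,2\}}$ evaluations.

If $k(i)=k\ge2$ and $i\notin D_k\cup Z$, then $|g(i)|\ge2^k-1$. Hence $4^{k(i)}\lesssim1+g(i)^2+b(i)$ for all $i$. Writing $p_k=P\{i:k(i)=k\}$, we obtain
$$\sum_k4^kp_k\lesssim1 .\tag{14}$$

Call $i$ *exceptional* if $|g(i)|>2^{k(i)+3}$. For such an $i$, choose $k$ with $2^{k+2}<|g(i)|\le2^{k+3}$. Then $k(i)<k\le k_*$, so $|f_{t_k}(i)|<2^{k+1}$. This forces $i\in D_k\cup Z$, and therefore
$$1+g(i)^2\lesssim b(i)\quad\text{for every exceptional }i.\tag{15}$$

*Step 5: the estimate.* Set up two fresh independent samplers with $m=\lceil1/\mu\rceil$. For each $k=1,\dots,k_*$, draw $n_k=4^k\lceil\mu Q\rceil$ independent uniform indices. For each draw $i$ with $k(i)=k$, request new answers $z_i,z'_i$ and add $(y_i-z_i)(y_i-z'_i)/n_k$ to a total $X$.

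Then $\mathbb EX=P(y-g)^2$. By (12) and (14), the expected cost is at most a constant times
$$\frac s\mu+\sum_kn_k\Big(t_{\max\{k,2\}}+\frac{p_k}\mu\Big)\lesssim Q .$$
Write $X=X'+X''$, where $X''$ collects the exceptional draws. Given the setups, the summands are independent, and their means do not depend on the setups. Moreover, $\mathbb E[(y_i-z_i)^2(y_i-z_i')^2]\lesssim(1+g(i)^2)^2$. By (13)–(15),
$$\operatorname{Var}X'\lesssim\sum_k\frac{16^kp_k}{n_k}\lesssim\frac1{\mu Q},\qquad\mathbb E|X''|\lesssim Pb\lesssim\varepsilon_Q .$$
So $\mathbb E|X-\mathbb EX|\lesssim\varepsilon_Q$. Markov's inequality, applied to the error and to the cost, completes the proof. ∎

*Proof (Theorem 1).* Lemma 2 with $v=0$ gives $w$. Lemma 2 with zero labels and $v=w$ gives $h$. Since $\mu H^{-1}$ is a contraction for $\|\cdot\|_\mu$, both $\|w-w^*\|_\mu^2$ and $\|h-h^*\|_\mu^2$ are $O(\varepsilon_Q)$. The expansions $w$ and $w\pm h$ are short. By Lemma 3, (2) and (3), we estimate $q_1(\mathbf y)$ and $q_2(\mathbf y)$ with error $O(\varepsilon_Q)$.

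It remains to estimate $\operatorname{trace}(\mathbf G)/l$, where $\mathbf G=(\mathbf I-\mathbf T)^2$. If $Q\le l/\mu$, we use the estimate $0$, because
$$\operatorname{trace}(\mathbf G)/l\le1/(\mu l)\le1/(\mu^2Q)\le\varepsilon_Q .$$

Otherwise, take $\pi$ uniform and $m=\lceil Q/l\rceil$ in (6), and compute the Gram matrix $\mathbf N$ of the $\Pi_\tau\phi_i$. This costs $O(Q)$, and $\mathbb E\|\mathbf K-\mathbf N\|_F^2\le l^2/m$. Define $\mathbf T_N$ and $\mathbf G_N$ with $\mathbf N$ in place of $\mathbf K$. The identity $\mathbf T-\mathbf T_N=\mathbf T(\mathbf N-\mathbf K)\mathbf T_N/(\mu l)$ gives $\|\mathbf G-\mathbf G_N\|_F\le2\|\mathbf K-\mathbf N\|_F/(\mu l)$.

For a vector $\mathbf s$ of independent random signs, the quantity
$$\frac1l\big(\operatorname{trace}(\mathbf G_N)-\mathbf s^T\mathbf G_N\mathbf s+\mathbf s^T\mathbf G\mathbf s\big)$$
has mean $\operatorname{trace}(\mathbf G)/l$. Its variance is at most
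$$\frac{2\,\mathbb E\|\mathbf G-\mathbf G_N\|_F^2}{l^2}\le\frac8{\mu^2lQ}\le8\varepsilon_Q^2,$$
where we used $Q\le l^2$. Its only unknown part is $\mathbf s^T\mathbf G\mathbf s/l=1-2q_1(\mathbf s)+q_2(\mathbf s)$, which we estimate as above. This proves the bound on $\hat{\mathcal C}$.

Finally, consider the positive semidefinite matrices with diagonal at most $1$ that agree with the entries read. They form a compact set containing $\mathbf K$. Let $\tilde{\mathbf K}$ minimize $|\mathcal C(\cdot)-\hat{\mathcal C}|$ on this set. The triangle inequality gives the last claim. ∎

## Appendix B: Proof of Theorem 2, Corollary 1 and Theorem 3

Again let $M=1$. All lower bounds follow from one construction.

**Lemma 4.** *Under the hypotheses of Theorem 2, with $\mathbf y=\mathbf 1$, there are distributions $\mathcal D_0,\mathcal D_1$ on positive definite Gaussian kernel matrices and a number $\Gamma\gtrsim\varepsilon_Q$ such that:*

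1. *$\mathcal C(\mathbf K_0)-\mathcal C(\mathbf K_1)\ge\Gamma$ for all $\mathbf K_0,\mathbf K_1$ in the respective supports;*
2. *for every algorithm making at most $Q$ evaluations, the output distributions under $\mathcal D_0$ and $\mathcal D_1$ have total variation distance at most $0.04$.*

*Proof.* Put $\lambda=\mu l$, $m=\lceil\max\{1/\mu,\,25600\,Q/l\}\rceil$ and $a=\lfloor l/(2m)\rfloor$. The hypotheses allow us to assume that $\lambda$ and $l/m$ are as large as we wish, and that $m\le2Q$.

There are $m$ colors, each with $a$ fixed *active* indices. The other $l'\ge l/2$ indices are *free* and receive independent uniform colors. Independently, a uniformly random set of $k$ free indices is made active. Let $K_{ij}=1$ if $i=j$, or if $i$ and $j$ are active and have the same color. Let $K_{ij}=0$ otherwise.

We compare $k=\lfloor l'/2\rfloor$ with $k=\lfloor l'/2\rfloor+d$, where
$$\nu=\lceil800Q/m\rceil,\qquad d=\lfloor c_1l/\sqrt\nu\rfloor,$$
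and $c_1$ is a small absolute constant. Then $\nu\lesssim Q/m$, $\nu\le l'/8$, $d\le l'/8$ and $d\gtrsim l/\sqrt\nu\ge\sqrt l$.

*Separation.* The matrix consists of all-ones blocks. Put $r(s)=\lambda/(s+\lambda)$. A block of size $s$ contributes $\psi(s)/l$ to the criterion, where
$$\psi(s)=s\,r(s)\ \text{ for }\mathcal C_1,\qquad\psi(s)=s\,r(s)^2+\sigma^2(1-r(s))^2\ \text{ for }\mathcal C_2 .$$
For $p\in\{1,2\}$ and $s\ge1$,
$$(s+1)r(s+1)^p-s\,r(s)^p-r(1)^p\le r(s+1)^p-r(1)^p\le-\frac{r(1)^p\,s}{s+1+\lambda},$$
$$(1-r(s+1))^2-(1-r(s))^2\le\frac4\lambda\cdot\frac s{s+1+\lambda}.$$
Activating one index merges a singleton with a block of size $s\ge a$. Since $\lambda\ge16$ and $l/(4m)\le a\le\lambda/2$, this lowers the criterion by at least
$$\frac{a}{2l(a+1+\lambda)}\ge\frac1{16\mu ml}.$$
Coupling the active sets by inclusion, we see that the two mean criteria differ by at least
$$\Delta=\frac d{16\mu ml}\gtrsim\frac1{\mu\sqrt{mQ}}\gtrsim\varepsilon_Q .$$

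Direct differentiation gives $|\psi''|\le5/\lambda$ on $[0,\infty)$. Resampling the color of one active free index therefore changes the criterion by at most $5|s-s'|/(\lambda l)$, where $s,s'$ are the sizes of the two blocks without that index. We have $\mathbb E(s-s')^2\le2k/m$. The Efron–Stein inequality then gives $\operatorname{Var}\mathcal C(\mathbf K)\le25/(\lambda^2m)$.

Thus $\Delta$ is at least $d/(80\sqrt m)\gtrsim\sqrt{l/m}$ standard deviations. Under either distribution, the criterion is within $\Delta/4$ of its mean with probability at least $0.99$.

*Indistinguishability.* It suffices to treat deterministic algorithms that query off-diagonal entries. We give them more information. A query $(i,j)$ tells whether the colors agree and, if they do, whether each of $i,j$ is active. A free index is *exposed* once its activity has been revealed.

Consider a query involving an unexposed free index $i$ that has appeared in fewer than $m/2$ earlier queries. Condition on the history, the active set and all other colors. The color of $i$ is uniform among those that differ from the colors of its earlier partners. So the query exposes $i$ with probability at most $2/m$.

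At most $4Q/m$ indices appear in $m/2$ or more queries. The expected number of exposed indices is therefore at most $8Q/m$, and the number exceeds $\nu$ with probability at most $0.01$.

In order of exposure, the activities are draws without replacement from an urn with $k$ ones among $l'$ balls, independently of the colors. During the first $\nu$ draws, the conditional probabilities of a one for the two urns lie in $[1/4,3/4]$ and differ by at most $2d/l'$. The chain rule bounds the relative entropy by $O(\nu d^2/l^2)$. For small $c_1$, Pinsker's inequality lets us couple the first $\nu$ draws so that they agree with probability $0.99$. Using the same colors in both runs, the transcripts then agree with probability at least $0.98$.

Now condition each distribution on the criterion being within $\Delta/4$ of its mean. The supports are separated by $\Delta/2$, and the total variation distance grows to at most $0.04$.

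*Gaussian kernels.* Replace each off-diagonal $1$ by $1-\zeta$ and each $0$ by $\zeta$, where $0<\zeta<1/2$. The result is the Gaussian kernel matrix of the distinct points $\alpha\mathbf e_{\mathrm{block}(i)}+\beta\mathbf e'_i$, for suitable $\alpha,\beta>0$ and mutually orthonormal vectors $\mathbf e_b,\mathbf e'_i$. Each entry carries the same information as before. For small $\zeta$, continuity preserves a separation of $\Gamma=\Delta/4$. ∎

*Proof (Theorem 2).* Compare $\hat{\mathcal C}$ with the midpoint of the gap in Lemma 4. This is a test between $\mathcal D_0$ and $\mathcal D_1$, so its two error probabilities sum to at least $0.96$. Whenever it errs, $|\hat{\mathcal C}-\mathcal C(\mathbf K)|\ge\Gamma/2$. ∎

*Proof (Corollary 1).* The lower bound follows from Theorem 2. If $Q(l)$ is bounded along a subsequence, the same theorem with a large constant budget rules out consistency.

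For the upper bound in expectation, we combine confidence intervals as in [6]. Let $J=\lceil\log_2Q\rceil$. For each $j\le J$, take the median of $O(j)$ runs with budgets of order $Q/j^3$. For large $Q$, Theorem 1 gives an interval $I_j$ of length $O(j^3\varepsilon_Q)$ that contains $\mathcal C(\mathbf K)$ with probability at least $1-2^{-j}$. With suitable constants, the total cost is at most $Q$.

Output a point of $[0,2]\cap I_j\cap\dots\cap I_J$ for the smallest $j$ that makes this set nonempty, or $0$ if there is no such $j$. For each $j$, the error is $O(j^3\varepsilon_Q)$ with probability at least $1-2^{1-j}$, and it never exceeds $2$. Its expectation is therefore $O(\varepsilon_Q+2^{-J})=O(\varepsilon_Q)$, which tends to zero when $Q\to\infty$. We pass to a matrix as in Theorem 1. ∎

*Proof (Theorem 3).* For the upper bound, we use median elimination [10]. In round $j\ge1$, estimate the criterion of each surviving kernel to accuracy $\eta_j=0.8^j\eta/8$ with failure probability $\delta_j=2^{-j}/30$. Keep the better half, rounded up, and continue until one kernel remains.

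By Theorem 1, or by reading the whole matrix, one estimate costs $O(jQ(\eta_j))=O(j\,0.64^{-j}Q(\eta))$. There are $O(n2^{-j})$ survivors in round $j$, so the total cost is $O(nQ(\eta))$.

The best surviving criterion can rise by more than $2\eta_j$ only if the best survivor is estimated badly or at least half of the survivors are. By Markov's inequality, this has probability at most $3\delta_j$. Since $\sum_j2\eta_j=\eta$ and $\sum_j3\delta_j=0.1$, the upper bound follows.

For the lower bound, let $Q=\lfloor c_2Q(\eta)\rfloor$ with $c_2$ small. For large $C_0$, Lemma 4 applies, and $\varepsilon_Q\ge\eta/\sqrt{c_2}$ gives $\Gamma>\eta$. Suppose that an algorithm makes at most $nQ/100$ evaluations. Draw all $n$ matrices independently from $\mathcal D_0$, with each kernel acting on its own group of input coordinates.

Let $A_i$ be the event that the algorithm selects kernel $i$ or attempts more than $Q$ evaluations of it. The average of $\Pr(A_i)$ over $i$ is at most $1/n+0.01\le0.51$. Fix an $i$ with $\Pr(A_i)\le0.51$.

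The event $A_i$ can be decided with $Q$ evaluations of matrix $i$. If that matrix is drawn from $\mathcal D_1$ instead, Lemma 4 gives $\Pr(A_i)\le0.55$. Kernel $i$ is then the only acceptable answer, so the algorithm succeeds with probability at most $0.55$. ∎
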